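# Overspecified Mixture Discriminant Analysis at Small Bayes Risk: Gaussian Designs and the Exponential Cost of Learned Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations overspecified Mixture Discriminant Analysis (MDA) needs to come within a *factor* $1+\gamma$ of a small Bayes risk $\epsilon$. Each class is Gaussian and is fitted by maximum likelihood with $k$ components and a tied covariance. Linear discriminant analysis needs $O(\log(1/\epsilon))$ observations. For MDA, the answer depends on the mixing weights. With fixed unbalanced weights it is of order $\log^{t+1}(1/\epsilon)$, where $t$ is the largest number of Gaussian moments that a discrete distribution with these weights can match. For two components, the order is $\log^3(1/\epsilon)$ with unequal weights and $\log^2(1/\epsilon)$ with equal weights. When the weights are learned freely, the requirement becomes essentially $1/\epsilon$, for every $k\ge2$ and every dimension $d\ge2$. More data can then hurt: with $\epsilon^{-\tau+o(1)}$ observations, MDA attains the Bayes error exponent if and only if $\tau\notin(0,1)$.

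## 1 Introduction

Consider two equally likely classes with distributions $\mathcal N(\pm\mu,I)$ in $\mathbb R^d$. The optimal classifier is linear, and its error is $\epsilon=\Phi(-\|\mu\|)$. Linear discriminant analysis (LDA) estimates it by fitting one Gaussian per class. MDA (Hastie and Tibshirani, 1996) fits a mixture per class, in case the classes contain subpopulations. When they do not, the model is *overspecified*, and one hopes that the extra components do no harm.

Legg et al. (2025) and Bolatov et al. (2025) support this hope for two components with fixed weights, balanced and unbalanced respectively. Both report the error bound $\epsilon+O(\sqrt{d/n})$, and the weights affect only the number of EM iterations. Such an additive bound says little when the classes are well separated. In the hyperspectral experiment of Bolatov et al., for example, the errors being compared are $0.010$ and $0.002$, while $\sqrt{d/n}>0.06$.

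We therefore ask when the *ratio* of the MDA error to $\epsilon$ is close to one, and whether the weights matter for this. For maximum likelihood fits we obtain the following sample sizes.

| Model for each class | Sample size |
|---|---|
| one Gaussian (LDA) | $O(\log(1/\epsilon))$ |
| two components, equal weights | $\asymp\log^2(1/\epsilon)$ |
| two components, fixed unequal weights | $\asymp\log^3(1/\epsilon)$ |
| $k$ components, fixed unbalanced weights | $\asymp\log^{t+1}(1/\epsilon)$ |
| $k$ components, learned weights with a positive floor | $O(\log^{2k}(1/\epsilon))$ |
| $k$ components, free weights, $d\ge2$ | essentially $1/\epsilon$ |

The differences come from extrapolation. The decision boundary lies at distance $\|\mu\|\sim\sqrt{2\log(1/\epsilon)}$ from the class means. A spurious cumulant of order $r$ and size $n^{-1/2}$ changes the fitted log-density there by about $\|\mu\|^r/\sqrt n$, and the weights decide which orders $r$ can occur. Free weights also allow very light components far from the mean. These are negligible where the training data lie, but they can dominate the fitted density at the boundary.

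**Notation.** We write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, $\phi=\phi_I$, and $\Phi$ for the standard normal c.d.f. The Euclidean and operator norms are $\|\cdot\|$, and $e_1$ is the first basis vector. We set $\operatorname{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The Hermite polynomials $H_\alpha$, $\alpha\in\mathbb N^d$, are orthonormal in $L^2(\phi)$. The symbols $\precsim$ and $\asymp$ denote inequality and equality up to constant factors. Positive constants $c,C$ may change between occurrences and never depend on $n$, $\mu$ or $\epsilon$. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Related Work

The closest work is that of Bolatov et al. (2025) and Legg et al. (2025), which builds on the EM analysis of Dwivedi et al. (2020). The theory of Bolatov et al. fixes the center of the mixture at a sample mean and uses one spherical mixture shape for both classes. We maximize the likelihood over all centers and a tied covariance, as in the original MDA model. Our lower bounds thus concern a different estimator and do not contradict their results.

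The ratio criterion is the notion of asymptotic optimality used by Shao et al. (2011) for LDA and sparse LDA. Cai and Zhang (2019) give minimax rates for sparse LDA that allow growing separation. We know of no corresponding result for MDA. Loog and Viering (2022) survey other settings in which learning curves fail to be monotone.

Gaussian quadrature underlies the minimax rates for mixtures with an unknown common variance (Wu and Yang, 2020) or covariance (Bui, 2026). Polynomial systems and the symmetry of the weights govern parameter rates in Ho and Nguyen (2016) and Manole and Ho (2020). Our use of moment matching follows these works. What is new is its exact effect on classification in the tails.

Hartigan (1985) discovered that the mixture likelihood ratio diverges when the means are unbounded. Bickel and Chernoff (1993) and Liu and Shao (2004) analyzed this for one extra univariate component with known variance. The stationary Gaussian field and the radius $\sqrt{(\log n)/2}$ used below come from that analysis. Hermite expansions of the likelihood for bounded means appear in Azaïs et al. (2009) and Zhang and Volgushev (2026). We need to locate the fitted components for arbitrary $k$ and $d$, with unbounded means and unknown covariance.

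## 3 Main results

Fix $d\ge1$ and $k\ge2$. The training sample is $X_{yi}=y\mu+Z_{yi}$ for $y=\pm1$ and $i\le n$, where the $Z_{yi}$ are independent $\mathcal N(0,I)$ vectors. Let $\Pi$ be a nonempty closed set of probability vectors in $\mathbb R^k$. MDA models class $y$ by

$$
f_y(x)=g_y(x-y\mu),\qquad g_y(z)=\sum_{j=1}^k\pi_{yj}\,\phi_\Sigma(z-m_{yj}),
$$

where $\pi_y\in\Pi$, $m_{yj}\in\mathbb R^d$ and $\Sigma\succ0$. It predicts $+1$ when $f_+>f_-$ and $-1$ otherwise. The centers are unconstrained, so measuring them from $y\mu$ is only a change of coordinates. By affine equivariance, taking the true covariance to be $I$ loses no generality.

The parameter $\vartheta=(\pi,m,\Sigma)$ is chosen to maximize

$$
\ell=\ell_++\ell_-,\qquad \ell_y=\sum_{i=1}^n\log\frac{g_y}{\phi}(Z_{yi}).
$$

Maximizers exist almost surely for $n>kd$ (Appendix A.1), and in these coordinates they do not depend on $\mu$. A component of weight zero is placed at the center of a component of positive weight.

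Let $\operatorname{Err}(\vartheta,\mu)$ be the misclassification probability of the resulting rule. Let $\operatorname{Err}_n(\mu)$ be its value at the maximizer, or its supremum over maximizers if there are several. The **sample complexity** $N(\epsilon,\gamma)$ is the least $N>kd$ such that

$$
\Pr\big[\operatorname{Err}_n(\mu)\le(1+\gamma)\,\Phi(-\|\mu\|)\big]\ge1-\gamma
$$

for all $n\ge N$ and all $\mu$ with $\Phi(-\|\mu\|)\ge\epsilon$. We study it as $\epsilon\to0$ with $\gamma\in(0,1)$ fixed.

A **$t$-design** is a distribution $\sum_j\pi_j\delta_{a_j}$ on $\mathbb R$, with $\pi\in\Pi$, whose first $t$ moments are those of $\mathcal N(0,1)$. The nodes $a_j$ may coincide. Let $t(\Pi)$ be the largest $t$ for which a $t$-design exists. For positive weights, $2\le t(\Pi)\le2k-1$. Indeed, any nondegenerate distribution can be standardized, while $\prod_j(x-a_j)^2$ vanishes on the nodes and has positive Gaussian mean.

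**Theorem 1.** *Suppose that all vectors in $\Pi$ have positive entries, and let $t=t(\Pi)$.*

1. *For every $\gamma$, we have $N(\epsilon,\gamma)\precsim\log^{t+1}(1/\epsilon)$.*
2. *If no $t$-design is symmetric about zero, then $N(\epsilon,\gamma)\asymp\log^{t+1}(1/\epsilon)$ for every sufficiently small $\gamma$.*
3. *If $k=2$ and $\Pi=\{(\frac12,\frac12)\}$, then $N(\epsilon,\gamma)\asymp\log^2(1/\epsilon)$ for every sufficiently small $\gamma$.*

Call a positive vector $\pi$ *unbalanced* if no two disjoint nonempty groups of components have the same total weight. This excludes only finitely many hyperplanes. A symmetric design gives equal mass to the two open half-lines, so Part 2 applies to $\Pi=\{\pi\}$ for every unbalanced $\pi$. For $\pi=(p,1-p)$ with $p\ne\frac12$, every $2$-design is skewed, so $t=2$ and the exponent is $3$.

For equal weights, $t=3$, so Part 3 shows that the condition in Part 2 cannot be dropped. In that case the tied covariance forces nearly the same symmetric distortion on both classes, and the two distortions cancel at the midpoint between them.

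By Part 1, any fixed positive floor on learned weights gives $N\precsim\log^{2k}(1/\epsilon)$. Our second result shows that removing the floor has an exponential cost.

**Theorem 2.** *Let $d\ge2$ and let $\Pi$ be the whole simplex. Consider a sequence with $n\to\infty$, $\epsilon=\Phi(-\|\mu\|)\to0$ and $\log n/\log(1/\epsilon)\to\tau\in[0,\infty]$.*

1. *If $\tau=0$ or $\tau\ge1$, then $\operatorname{Err}_n(\mu)=\epsilon^{1-o_P(1)}$.*
2. *If $0<\tau<1$, there is $c=c(\tau,d,k)>0$ such that*
$$\liminf\ \Pr\big[\operatorname{Err}_n(\mu)\ge\epsilon^{1-c}\big]\ge c.$$

*Moreover, $N(\epsilon,\gamma)\precsim\epsilon^{-1}\log(1/\epsilon)$ for every $\gamma$. For each $\tau\in(0,1)$ and $\gamma<c(\tau,d,k)$, we have $N(\epsilon,\gamma)\ge\epsilon^{-\tau}$ for all small $\epsilon$.*

Thus $\log(1/\epsilon)$ observations give the optimal error exponent with high probability, whereas $\epsilon^{-1/2}$ observations do not.

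Section 4 describes the fitted mixtures. For positive weights, the likelihood is approximately quadratic in finitely many cumulants. For free weights, a positivity property of Hermite remainders lets us bound the contributions of the components separately. Section 5 turns these descriptions into classification errors. Proofs of the lemmas are in Appendix A.

## 4 Behavior of the fitted mixtures

Put

$$
B=\Sigma-I,\qquad R=\sqrt{\tfrac12\log n},\qquad \mathcal D=\{z:\|z\|\le2R+1\},\qquad L=16k^2-1.
$$

The Gaussian tail bound gives $n\int_{\mathcal D^c}\phi\to0$. We begin with a bound that holds for every $\Pi$.

**Lemma 3.** *With high probability, all $Z_{yi}$ lie in $\mathcal D$, and every maximizer satisfies*

$$
m_{yj}\in\mathcal D,\qquad \operatorname{Hel}^2(g_y,\phi)\le\frac{C\log n}{n},\qquad \|B\|^k+\sum_{y,j}\pi_{yj}\|m_{yj}\|^{2k}\le\frac{(\log n)^C}{\sqrt n}.
$$

### 4.1 Weights bounded away from zero

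Define the scale $s=\max_{y,j}\|m_{yj}\|+\|B\|^{1/2}$. Define $K_y$ and $\kappa_{y\alpha}$ by

$$
K_y(v)=\log\sum_j\pi_{yj}e^{v^\top m_{yj}},\qquad \tfrac12v^\top Bv+K_y(v)=\sum_\alpha\kappa_{y\alpha}\frac{v^\alpha}{\alpha!}.
$$

Thus the $\kappa_{y\alpha}$ are the cumulants of $g_y$ minus those of $\phi$. For $1\le|\alpha|\le L$, set

$$
w_{y\alpha}=\sqrt{n/\alpha!}\;\kappa_{y\alpha},\qquad \xi_{y\alpha}=n^{-1/2}\sum_iH_\alpha(Z_{yi}).
$$

The vector $\xi$ converges in law to a standard Gaussian vector.

**Lemma 4.** *Let $\Pi$ be as in Theorem 1 and let $r=t(\Pi)+1$. There is $s_0>0$ such that, uniformly over parameters with $s\le s_0$,*

$$
s^r\le C\|w\|/\sqrt n, \tag{1}
$$

$$
\ell(\vartheta)=\langle w,\xi\rangle-\tfrac12\|w\|^2+O_P(1)\,\frac{\|w\|^2(1+\|w\|)}{\sqrt n}. \tag{2}
$$

*With high probability, every maximizer has $s\le s_0$ and $\|w\|\le4\|\xi\|$.*

### 4.2 Free weights

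In this subsection $\Pi$ is the whole simplex. Fix $\delta\in(0,\frac14]$, on which constants may now depend. Call a component **loud** if

$$
\log\pi_{yj}+(2+2\delta)R\,\|m_{yj}\|-\tfrac12\|m_{yj}\|^2>\tfrac{\delta}{8}\log n. \tag{3}
$$

This says that $\pi_{yj}\phi(z-m_{yj})>n^{\delta/8}\phi(z)$ at some point $z$ of norm $(1+\delta)\sqrt{2\log n}$, slightly beyond the range of the data.

**Theorem 5.** *There is $c=c(\delta,d,k)>0$ such that, for all large $n$, with probability at least $c$ every maximizer has a loud component.*

**Hermite remainders.** Write $\|\cdot\|_2$ for the norm of $L^2(\phi)$. Let $E_m(z)=\exp(m^\top z-\|m\|^2/2)$, and let $\psi_m$ be $E_m$ minus its orthogonal projection on the polynomials of degree at most $L$. A bar denotes normalization: $\bar E_m=E_m/\|E_m\|_2$ and $\bar\psi_m=\psi_m/\|\psi_m\|_2$ for $m\neq0$. We have

$$
\langle\bar E_m,\bar E_{m'}\rangle=e^{-\|m-m'\|^2/2},\qquad \langle\psi_m,\psi_{m'}\rangle=\sum_{i>L}\frac{(m^\top m')^i}{i!}\ge0.
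$$

The inequality follows from Lagrange's form of the Taylor remainder, because $L$ is odd. Hence, for every polynomial $P$ of degree at most $L$ and all $\pi_j\ge0$,

$$
\Big\|P+\sum_j\pi_j\psi_{m_j}\Big\|_2^2\ge\|P\|_2^2+\sum_j\pi_j^2\|\psi_{m_j}\|_2^2. \tag{4}
$$

No separation between the $m_j$ is needed.

**The empirical process.** Put $\|f\|_{\mathcal D}=\|f1_{\mathcal D}\|_2$, $\|f\|_\infty=\sup_{\mathcal D}|f|$, and

$$
\mathbb G_yf=n^{-1/2}\sum_i\Big[(f1_{\mathcal D})(Z_{yi})-\int_{\mathcal D}f\phi\Big].
$$

Call a deterministic family of functions *small* if it has an $n^{-2}$-net of size $n^{O(1)}$ in $\|\cdot\|_\infty$. Every family used below is small. Each is described by boundedly many parameters of size $n^{O(1)}$, with Lipschitz constant $n^{O(1)}$ on $\mathcal D$. For $\bar\psi_m$, the parameters are the polar coordinates of $m$.

**Lemma 6.**

1. *Let $f$ be one of $H_\alpha$, $\bar E_m$, $\bar\psi_m$, where $|\alpha|\le L$ and $0<\|m\|\le(1-\delta/2)R$. For large $n$, $\|f\|_\infty\le n^{1/2-c}$ and $\|f1_{\mathcal D^c}\|_2\le n^{-c}$.*
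2. *With high probability, all members $f$ of a given small family satisfy*
$$|\mathbb G_yf|\le C\big(\sqrt{\log n}\,\|f\|_{\mathcal D}+n^{-1/2}\log n\,\|f\|_\infty+n^{-1}\big).$$
3. *Fix $c>0$ and write $q=g_y/\phi-1$. With high probability,*
$$
\ell_y=\sqrt n\,\mathbb G_yq-\frac n2\|q\|_{\mathcal D}^2-n\int_{\mathcal D^c}q\phi+o(1), \tag{5}
$$
*uniformly over parameters with $m_{yj}\in\mathcal D$, $\|B\|\le\frac12$, $\|q\|_\infty\le n^{-c}$ and $\|q\|_{\mathcal D}\le n^{-1/2}\log n$.*

Define

$$
T_y=\sum_{|\alpha|\le L}(\mathbb G_yH_\alpha)^2,\qquad M_y=\sup_{0<\|m\|\le(1-\delta)R}(\mathbb G_y\bar\psi_m)_+.
$$

The next lemma says that, with positive probability, the process has $k-1$ peaks just outside radius $(1-\delta)R$ that exceed all its values inside.

**Lemma 7.** *There are constants $\zeta,c>0$ and a deterministic $\nu\asymp\sqrt{\log\log n}$ such that, for each $y$ and all large $n$, the following hold together with probability at least $c$.*

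1. *$T_y\le\zeta+o(1)$ and $M_y^2\le\nu^2-2\zeta+o(1)$.*
2. *There are points $z_1,\dots,z_{k-1}$ with norms in $[(1-\delta)R,(1-\delta/2)R]$ and mutual distances at least $cR$ such that $\mathbb G_y\bar E_{z_i}\ge\nu-o(1/\nu)$.*

**Proof of Theorem 5.** The two classes are independent. So with probability bounded away from zero, the event of Lemma 7 holds for both classes, together with the events of Lemmas 3 and 6. We work on this intersection. Suppose that some maximizer has no loud component. We bound its likelihood and then exhibit a better parameter. Fix a class and omit $y$ from its parameters.

*Step 1: sizes of the components.* Let $r_j=\phi_\Sigma(\cdot-m_j)/\phi$. By Lemma 3,

$$
r_j=E_{m_j}\big(1+O(n^{-1/(2k)+o(1)})\big)\quad\text{on }\mathcal D. \tag{6}
$$

Call component $j$ *central* if $\|m_j\|\le n^{-1/(L+1)}$, *outer* if $\|m_j\|>(1-\delta)R$, and *intermediate* otherwise. By Lemma 3, the heaviest component is central, $\|B\|^{1/2}\le n^{-1/(L+1)}$, and every noncentral component has

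$$
\pi_j\le n^{-1/2+1/(8k)+o(1)}\le n^{-3/8}. \tag{7}
$$

For a central component, write $(m_j,B)=(\sigma\tilde m,\sigma^2\tilde B)$ with $\sigma=n^{-1/(L+1)}$, and expand in $\sigma$ to order $L$. The coefficient of $\sigma^i$ is a polynomial of degree at most $i$. Hence, on $\mathcal D$, we have $r_j=1+O(n^{-c})$, and $r_j$ is within $n^{-1+o(1)}$ of a polynomial of degree at most $L$.

For a noncentral component, write $\|m_j\|=aR$. For $z\in\mathcal D$, write $\|z\|=2\beta R$, so that $\beta\le1+o(1)$. Since (3) fails,

$$
\pi_jE_{m_j}(z)\le n^{\delta/8-(1+\delta-\beta)a}. \tag{8}
$$

If $a\ge\frac14$, this is at most $n^{-\delta/8+o(1)}$. If $a<\frac14$, then (7) gives $\pi_jE_{m_j}(z)\le n^{-1/8+o(1)}$. Therefore $q=g_y/\phi-1$ satisfies $\|q\|_\infty\le n^{-c}$. It follows that $\|q\|_{\mathcal D}\le3\operatorname{Hel}(g_y,\phi)$, so (5) applies.

For an outer component, (8) and $\phi(z)\le n^{-\beta^2}$ give, on $\mathcal D$,

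$$
(\pi_jE_{m_j})^2\phi\le n^{\delta/4-2(1-\delta)(1+\delta-\beta)-\beta^2}\le n^{-1-7\delta/4+3\delta^2}\le n^{-1-\delta}.
$$

Here we maximized over $\beta$ and used $\delta\le\frac14$. The volume of $\mathcal D$ is $n^{o(1)}$, so $\|\pi_jr_j\|_{\mathcal D}\le n^{-1/2-c}$.

*Step 2: an upper bound on the likelihood.* Let $J$ be the set of intermediate components, so that $|J|\le k-1$. On $\mathcal D$ we can write

$$
q=q_0+q_1,\qquad q_0=P+\sum_{j\in J}\pi_j\psi_{m_j},\qquad \deg P\le L.
$$

The term $q_1$ collects the Taylor remainders of the central components, the outer components, and $\sum_{j\in J}\pi_j(r_j-E_{m_j})$. Step 1 gives $\|q_1\|_\infty\le n^{-c}$. Using also (4), (6), (7) and $\|E_m\|_2\le C(1+\|\psi_m\|_2)$, we get

$$
\|q_1\|_{\mathcal D}\le n^{-c}\big(n^{-1/2}+\|q_0\|_2\big).
$$

By (4) and Lemma 6(1), $\|q_01_{\mathcal D^c}\|_2\le Cn^{-c}\|q_0\|_2$. Since $\|q\|_{\mathcal D}\le n^{-1/2+o(1)}$, these bounds imply $\|q_0\|_2\le n^{-1/2+o(1)}$, and then $\|q_1\|_{\mathcal D}\le n^{-1/2-c}$. Consequently $n\|q\|_{\mathcal D}^2=n\|q_0\|_2^2+o(1)$, and Lemma 6(2) gives $\sqrt n\,\mathbb G_yq_1=o(1)$.

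Since $q\ge-1$, we also have $-n\int_{\mathcal D^c}q\phi\le o(1)$. Thus (4) and (5) give

$$
\ell_y\le\Big[\sqrt n\,\mathbb G_yP-\frac n2\|P\|_2^2\Big]+\sum_{j\in J}\Big[x_j\,\mathbb G_y\bar\psi_{m_j}-\frac{x_j^2}2\Big]+o(1),
$$

where $x_j=\sqrt n\,\pi_j\|\psi_{m_j}\|_2\ge0$. Maximizing each bracket and using Lemma 7(1), we obtain

$$
\ell_y\le\frac{T_y}2+\frac{k-1}2M_y^2+o(1)\le\frac{k-1}2\nu^2-\frac\zeta2+o(1). \tag{9}
$$

*Step 3: a better parameter.* Take $\Sigma=I$. In each class, put weight $\nu n^{-1/2}e^{-\|z_i\|^2/2}$ at each point $z_i$ of Lemma 7(2), and put the remaining weight at $0$. For this parameter,

$$
q=\nu n^{-1/2}\sum_{i=1}^{k-1}\big(\bar E_{z_i}-e^{-\|z_i\|^2/2}\big).
$$

Lemma 6(1) and the separation of the $z_i$ give $\|q\|_\infty\le n^{-c}$ and $n\|q\|_{\mathcal D}^2=(k-1)\nu^2+o(1)$. The Cauchy–Schwarz inequality gives $n\int_{\mathcal D^c}q\phi=o(1)$. Finally, $\sqrt n\,\mathbb G_yq\ge(k-1)\nu^2-o(1)$.

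By (5), this parameter has $\ell_y\ge\frac{k-1}2\nu^2-o(1)$ in both classes. In view of (9), this contradicts maximality. ∎

## 5 Proof of Main Results

We use two deterministic lemmas about classification. Write $\Delta=\|\mu\|$.

**Lemma 8.** *For all $\vartheta$ and $\mu$,*

$$
\sqrt{\operatorname{Err}(\vartheta,\mu)}\le\sqrt{\Phi(-\Delta)}+2\max_y\operatorname{Hel}(g_y,\phi).
$$

**Lemma 9.** *Define the offset $b=K_+(-\mu)-K_-(\mu)$. Along any sequence $(\vartheta,\mu)$ with $\Delta\to\infty$, $s\to0$, $\Delta\|B\|\to0$ and $b$ bounded,*

$$
\frac{\operatorname{Err}(\vartheta,\mu)}{\Phi(-\Delta)}=\cosh(b/2)+o(1).
$$

### 5.1 Proof of Theorem 1

Let $r=t+1$.

**Upper bounds.** To prove $N\precsim\log^p(1/\epsilon)$, it suffices to show that $\operatorname{Err}_n(\mu)/\Phi(-\Delta)\to1$ in probability whenever $n\to\infty$ and $\Delta^{2p}/n\to0$. This is because $\Phi(-\Delta)\ge\epsilon$ implies $\Delta^2\le2\log(1/\epsilon)$. Subsequences with bounded $\Delta$ are covered by Lemmas 3 and 8, so assume that $\Delta\to\infty$.

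For Part 1, Lemma 4 gives $s=O_P(n^{-1/(2r)})$ uniformly over maximizers. If $\Delta^{2r}/n\to0$, then $|b|\le2\Delta s$ and $\Delta\|B\|\le\Delta s^2$ tend to zero in probability. Lemma 9 concludes the argument.

For Part 3, write the centers of class $y$ as $\bar m_y\pm\theta_y$, so that

$$
K_y(v)=\bar m_y^\top v+\log\cosh(\theta_y^\top v).
$$

Here $r=4$, so (1) gives $\|B\|=O_P(n^{-1/4})$. The entries of $\bar m_y$ and $B+\theta_y\theta_y^\top$ are the $\kappa_{y\alpha}$ of orders one and two, so they are $O_P(n^{-1/2})$. The same then holds for $\theta_+\theta_+^\top-\theta_-\theta_-^\top$. The function $x\mapsto\log\cosh\sqrt x$ is Lipschitz on $[0,\infty)$, and hence $b=O_P(\Delta^2/\sqrt n)$. Lemma 9 applies when $\Delta^4/n\to0$.

For LDA, both $b$ and $\Delta\|B\|$ are $O_P(\Delta/\sqrt n)$. This gives the first row of the table in Section 1.

**Lower bounds.** To prove $N\succsim\log^p(1/\epsilon)$ for small $\gamma$, it suffices to find $\gamma_0,C>0$ with the following property. For every large $n$, there is $\mu$ such that

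$$
\Delta\le Cn^{1/(2p)}\quad\text{and}\quad\Pr\big[\operatorname{Err}_n(\mu)>(1+\gamma_0)\Phi(-\Delta)\big]>\gamma_0. \tag{10}
$$

Indeed, for $n=\lfloor C^{-2p}\log^p(1/\epsilon)\rfloor$ and small $\epsilon$, this $\mu$ has $\Phi(-\Delta)\ge\epsilon$.

**Part 2.** Put $\eta=n^{-1/(2r)}$, and take a $t$-design with weights $\pi$ and nodes $a_j$. Let $\vartheta^0$ have $\pi_y=\pi$, $m_{yj}=\eta a_je_1$ and $B=-\eta^2e_1e_1^\top$. Its $\kappa_{y\alpha}$ vanish for $|\alpha|\le t$ and are constant multiples of $\eta^{|\alpha|}$ otherwise. So $w(\vartheta^0)$ converges to a vector $w^0$. Since no $r$-design exists, $c_0:=|w^0_{+,re_1}|>0$.

The event $\|\xi-w^0\|\le c_0/4$ has positive limiting probability. By (2), every maximizer has $\|w-\xi\|^2\le\|w^0-\xi\|^2+o_P(1)$. Hence, with probability bounded away from zero, every maximizer satisfies

$$
\|w\|\le C,\qquad s\le C\eta,\qquad |w_{+,re_1}|\ge c_0/3. \tag{11}
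$$

For a parameter satisfying (11), let $U$ take the value $e_1^\top m_{+j}/\eta$ with probability $\pi_{+j}$. Then $|U|\le C$. For $i\le r$ with $i\ne2$, the $i$th cumulant of $U$ is $\sqrt{i!}\,w_{+,ie_1}\eta^{r-i}$. Every limit of such laws as $n\to\infty$ therefore has mean zero, vanishing cumulants of orders $3,\dots,t$, and a nonzero cumulant of order $r\ge3$. It is a positive rescaling of a $t$-design, so it is asymmetric.

For an asymmetric law with at most $k$ atoms, $\lambda\mapsto\mathbb Ee^{\lambda U}-\mathbb Ee^{-\lambda U}$ is a nonzero exponential sum with at most $2k$ terms. It has at most $2k-1$ real zeros. By compactness, there is $c_1>0$ such that, for large $n$, (11) implies

$$
\max_{\lambda\in\{1,\dots,2k\}}\big|K_+(\lambda e_1/\eta)-K_+(-\lambda e_1/\eta)\big|\ge2c_1. \tag{12}
$$

Now replace every $Z_{+i}$ by $-Z_{+i}$. This preserves the law of the sample. It maps maximizers to maximizers by changing the signs of the $m_{+j}$ and nothing else. Thus it replaces $K_+(-\mu)$ by $K_+(\mu)$ in the offset.

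Let $\mathcal A_\lambda$ be the event that some maximizer has $s\le C\eta$ and $|b|\ge c_1$ at $\mu=\lambda e_1/\eta$. By (12), whenever (11) holds, either the sample or its reflection lies in some $\mathcal A_\lambda$. So for each large $n$, some $\lambda\le2k$ has $\Pr[\mathcal A_\lambda]\ge c$. On this event $|b|\le2\Delta s\le4kC$ and $\Delta\|B\|=O(\eta)$. By Lemma 9, the error ratio is at least $\cosh(c_1/2)-o(1)$. This proves (10) with $p=r$.

**Part 3.** Let $\vartheta^0$ have $\bar m_y=0$, $B=0$, $\theta_+=n^{-1/4}e_1$ and $\theta_-=0$. Then $w(\vartheta^0)\to w^0$, whose only nonzero entry is $w^0_{+,2e_1}=1/\sqrt2$. Subscripts $\le2$ and $\ge3$ will select coordinates according to $|\alpha|$. Consider the event

$$
\|\xi\|\le C,\qquad \|\xi_{\le2}-w^0_{\le2}\|\le\tfrac18,\qquad \sum_{|\alpha|=4}\frac{\xi_{y\alpha}v^\alpha}{\sqrt{\alpha!}}\ge\|v\|^4\ \text{ for all }v,y.
$$

For large $C$, these conditions define a set with nonempty interior. The event therefore has probability bounded away from zero, and we work on it.

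Let $\vartheta$ be a maximizer and put $\theta=\max_y\|\theta_y\|=o_P(1)$. Since $\log\cosh x=x^2/2-2x^4/4!+O(x^6)$,

$$
\langle w_{\ge3},\xi_{\ge3}\rangle\le-2\sqrt n\,\theta^4+O(\sqrt n\,\theta^6)\le-\sqrt n\,\theta^4 .
$$

The matrix $\theta_+\theta_+^\top-\theta_-\theta_-^\top$ has norm $O(n^{-1/2})$. It has at most one positive and at most one negative eigenvalue. It therefore equals $\theta'_+\theta_+'^\top-\theta'_-\theta_-'^\top$ for some vectors with $\|\theta'_y\|=O(n^{-1/4})$. Let $\vartheta'$ have these vectors, the same $\bar m_y$, and $B'=B+\theta_+\theta_+^\top-\theta'_+\theta_+'^\top$. Then $w'_{\le2}=w_{\le2}$ and $w'_{\ge3}=O(n^{-1/2})$. By (2),

$$
0\le\ell(\vartheta)-\ell(\vartheta')\le-\sqrt n\,\theta^4+O_P(n^{-1/2}).
$$

Hence $\theta=O_P(n^{-1/4})$, $\|B\|=O_P(n^{-1/2})$ and $w_{\ge3}=o_P(1)$.

Comparing $\vartheta$ with $\vartheta^0$ now gives $\|w_{\le2}-w^0_{\le2}\|\le\frac14+o_P(1)$. Therefore

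$$
\sqrt n\,\big[(e_1^\top\theta_+)^2-(e_1^\top\theta_-)^2\big]=\sqrt2\,(w_{+,2e_1}-w_{-,2e_1})\ge\tfrac12-o_P(1).
$$

At $\mu=n^{1/4}e_1$, we have $\Delta\|B\|=o_P(1)$ and

$$
b=\log\cosh(n^{1/4}e_1^\top\theta_+)-\log\cosh(n^{1/4}e_1^\top\theta_-)+o_P(1).
$$

So $b\in[c,C]$ with probability bounded away from zero. Lemma 9 gives (10) with $p=2$. ∎

### 5.2 Proof of Theorem 2

**Part 1 and the upper bound on $N$.** We always have $\operatorname{Err}_n\ge\Phi(-\Delta)$. By Lemmas 3 and 8, with high probability,

$$
\sqrt{\operatorname{Err}_n}\le\sqrt{\Phi(-\Delta)}+C\sqrt{(\log n)/n}.
$$

This proves the case $\tau\ge1$ and the upper bound on $N$.

If $\tau=0$, then $R=o(\Delta)$. By Lemma 3, all $\|m_{yj}\|$ are $o(\Delta)$ and $\Sigma\to I$. So for fixed $a\in(0,1)$, with high probability, the whole ball $\|x-y\mu\|\le a\Delta$ is assigned to class $y$. Hence $\operatorname{Err}_n\le\epsilon^{a^2+o(1)}$. Let $a\uparrow1$.

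**Part 2.** Put $\bar\Delta=2/\sqrt\tau$, so that $\Delta/R\to\bar\Delta$. Choose $\delta\le\frac14$ with $2+2\delta<\bar\Delta$. We first prove a deterministic statement.

*Claim.* There is $c>0$ with the following property. Let $n\ge1/c$ and $|\Delta/R-\bar\Delta|\le c$. Let $\vartheta$ satisfy the bounds of Lemma 3 and have a loud component. Then $\operatorname{Err}(\vartheta,\Delta\omega)\ge\Phi(-\Delta)^{1-c}$ for a set of unit vectors $\omega$ of uniform measure at least $c$.

Suppose not, and take counterexamples for a sequence $c\to0$. After passing to a subsequence, the same component is always loud, and

$$
m_{yj}/R\to a_{yj},\qquad R^{-2}\log\pi_{yj}\to p_{yj}\in[-\infty,0].
$$

Discard the indices with $p_{yj}=-\infty$. At least one index remains in each class. Put

$$
G_y(z)=\max_j\big[p_{yj}+a_{yj}^\top z-\tfrac12\|a_{yj}\|^2\big].
$$

For $\mu=\Delta\omega$, we have, locally uniformly in $x$,

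$$
R^{-2}\log\frac{f_+}{f_-}(Rx)\to F_\omega(x):=2\bar\Delta\,\omega^\top x+G_+(x-\bar\Delta\omega)-G_-(x+\bar\Delta\omega).
$$

By (3) and $\bar\Delta>2+2\delta$, the open set $\Omega=\{\omega:\max_yG_y(-y\bar\Delta\omega)>0\}$ is nonempty.

Consider the finitely many affine functions

$$
\omega\mapsto p_{yj}-y\bar\Delta\,a_{yj}^\top\omega-\tfrac12\|a_{yj}\|^2.
$$

Since $d\ge2$, almost every unit vector $\omega$ has two properties. Distinct functions in this list take distinct values at $\omega$, and $\omega$ is not parallel to any nonzero $a_{yj}$. Fix such an $\omega\in\Omega$. We show that some $y$ and $x$ satisfy

$$
\|x-y\bar\Delta\omega\|<\bar\Delta\quad\text{and}\quad yF_\omega(x)<0. \tag{13}
$$

The two balls in (13) touch at the origin, so (13) follows by continuity if $F_\omega(0)\ne0$.

If $F_\omega(0)=0$, the maximal affine functions of the two classes have the same positive value at $\omega$. They are therefore the same function. So the maximizing indices satisfy $a_{+j}=-a_{-j'}=:a$, and $a\ne0$ because $p_{+j}\le0$. Near the origin, $F_\omega(x)=2(\bar\Delta\omega+a)^\top x$. Since $a$ is not parallel to $\omega$, there is $v$ with $\omega^\top v>0>(\bar\Delta\omega+a)^\top v$. A small positive multiple of $v$ satisfies (13) with $y=+1$.

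By (13), the unit ball around $Rx$ is eventually assigned to class $-y$. Its probability under class $y$ is $\Phi(-\Delta)^{\beta+o(1)}$, where $\beta=\|x-y\bar\Delta\omega\|^2/\bar\Delta^2<1$. Thus almost every $\omega\in\Omega$ eventually satisfies the inequality in the Claim. By Fatou's lemma, the measure of the set of such $\omega$ cannot tend to zero. This contradiction proves the Claim.

By rotation invariance, the law of $\operatorname{Err}_n(\Delta\omega)$ does not depend on $\omega$. We may therefore draw $\omega$ uniformly and independently of the $Z_{yi}$. The maximizers do not depend on $\omega$, so Lemma 3, Theorem 5 and the Claim prove Part 2. Taking $n=\lceil\epsilon^{-\tau}\rceil$ gives the lower bound on $N$. ∎

## 6 Conclusion

When the Bayes risk is small, the mixing weights determine the statistical cost of overspecified MDA. Unbalanced fixed weights cost a power of $\log(1/\epsilon)$ given by a moment-matching problem. With two components, equal weights are better than unequal ones by one power. Free weights cost essentially $1/\epsilon$ observations, and any fixed positive floor on the weights removes this exponential cost.

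Our results concern global maximizers of the likelihood, with $d$ and $k$ fixed. They do not describe EM stopped early or at a local maximum. For weights admitting a symmetric design of maximal strength, we prove only an upper bound, except for two equal weights. The free-weight lower bound in dimension one and the best constant in Theorem 2(2) are also not determined here.

## Appendix A Deferred Proofs

### A.1 Existence of maximizers and proof of Lemma 3

**Existence.** For $n>kd$, almost surely no $k$ parallel hyperplanes contain all the points of a class. So $\sum_i\min_j(u^\top(Z_{yi}-m_{yj}))^2\ge v$ for some $v>0$, uniformly over unit vectors $u$ and centers. Hence

$$
\ell\le\text{const}-n\log\det\Sigma-\frac{v}{2\lambda_{\min}(\Sigma)}.
$$

This tends to $-\infty$ as $\Sigma$ leaves the compact subsets of the positive definite cone. Projecting a center on the convex hull of its class, in the metric given by $\Sigma^{-1}$, does not decrease $\ell$. Existence follows by compactness.

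**A compact parameter set.** At a maximizer, let $\rho_{yij}$ be the posterior probability of component $j$ for $Z_{yi}$. The stationarity equations, for components of positive weight, are

$$
m_{yj}=\frac{\sum_i\rho_{yij}Z_{yi}}{\sum_i\rho_{yij}},\qquad \Sigma=\frac1{2n}\sum_{y,i,j}\rho_{yij}(Z_{yi}-m_{yj})(Z_{yi}-m_{yj})^\top.
$$

With high probability all $Z_{yi}$ lie in $\mathcal D$, so $m_{yj}\in\mathcal D$. Also $\Sigma\preceq\frac1{2n}\sum Z_{yi}Z_{yi}^\top\preceq2I$ with high probability.

A union of $k$ slabs of half-width $1/(4k)$ has Gaussian measure at most $\frac14$, and such unions form a VC class. So with high probability none of them contains more than half of a class. This gives $\Sigma\succeq I/(32k^2)$.

**The Hellinger bound.** We use the standard net argument. Round the centers and $\Sigma$ to precision $n^{-2}$. Round the weights upward to multiples of $n^{-2}$ and renormalize. The result $\vartheta'$ lies in a deterministic set of size $n^{O(1)}$. It satisfies $g_y\le e^{1/n}g'_y$ on $\mathcal D$ and $\operatorname{Hel}^2(g_y,g'_y)\le1/n$.

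A maximizer has $\ell\ge0$, because the true distribution is in the model. Hence $\ell(\vartheta')\ge-2$. For each fixed $\vartheta'$,

$$
\Pr[\ell(\vartheta')\ge-2]\le e\,\mathbb Ee^{\ell(\vartheta')/2}\le\exp\Big(1-\frac n2\sum_y\operatorname{Hel}^2(g'_y,\phi)\Big).
$$

A union bound proves the Hellinger estimate.

**The moment bound.** This step follows the moment comparisons of Wu and Yang (2020) and Bui (2026). Write $\iota$ for any quantity of size $O(n^{-1/2}(\log n)^C)$. Fix $y$ and a unit vector $u$. Let $U$ take the value $u^\top m_{yj}$ with probability $\pi_{yj}$, and let $\beta=u^\top Bu$. Then

$$
e^{\beta v^2/2}\,\mathbb Ee^{vU}=\int e^{v\,u^\top z-v^2/2}g_y(z)\,dz.
$$

For $1\le i\le2k$, the $i$th Taylor coefficient of the right side is $\int P(g_y-\phi)$, where $P$ is a Hermite polynomial in $u^\top z$. Its absolute value is at most

$$
\operatorname{Hel}(g_y,\phi)\Big(2\int P^2(g_y+\phi)\Big)^{1/2}=\iota.
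$$

So the Taylor coefficients of $\mathbb Ee^{vU}$ and $e^{-\beta v^2/2}$ agree to within $\iota$ through order $2k$.

If $\beta\ge0$, then $0\le\mathbb EU^2=-\beta+\iota$, so $\beta=\iota$. If $\beta<0$, let $Q(x)=\prod_j(x-u^\top m_{yj})$. Then $\mathbb EQ(U)^2=0$. By Hermite orthogonality, the mean of $Q^2$ under $\mathcal N(0,|\beta|)$ is at least $k!|\beta|^k$. The coefficients of $Q^2$ are $O((\log n)^C)$, so $|\beta|^k=\iota$.

In both cases, $\mathbb EU^{2k}\le C|\beta|^k+\iota=\iota$. All bounds are uniform in $u$, which proves the lemma. ∎

### A.2 Proof of Lemma 4

Under the scaling $(m,B)\mapsto(\lambda m,\lambda^2B)$, the quantity $\kappa_{y\alpha}$ is homogeneous of degree $|\alpha|$. Suppose that all $\kappa_{y\alpha}$ with $|\alpha|\le r$ vanish. Then every projection $U$ from Appendix A.1 has the first $r$ moments of a centered Gaussian with variance $-u^\top Bu$. A positive variance would produce an $r$-design. So all projections vanish, and $s=0$. By compactness, $\max_{y,|\alpha|\le r}|\kappa_{y\alpha}|\ge c$ when $s=1$. Homogeneity gives (1) for $s\le1$.

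Put $\rho=\|w\|/\sqrt n$, which is $O(s)$, and $F(z)=e^{\|z\|^2/10}$. Note that $\int F^4\phi<\infty$. Define $c_{y\alpha}$ by

$$
\sum_\alpha c_{y\alpha}\frac{v^\alpha}{\alpha!}=\exp\Big(\sum_\alpha\kappa_{y\alpha}\frac{v^\alpha}{\alpha!}\Big).
$$

Then $\int H_\alpha g_y=c_{y\alpha}/\sqrt{\alpha!}$, which is homogeneous of degree $|\alpha|$. Also $c_{y\alpha}=\kappa_{y\alpha}+O(\rho^2)$ for $1\le|\alpha|\le L$.

For small $s_0$, Taylor's formula in the scale $s$ gives

$$
\frac{g_y}\phi=1+P_y+O(s^{L+1}F),\qquad P_y=\sum_{1\le|\alpha|\le L}\frac{c_{y\alpha}}{\sqrt{\alpha!}}H_\alpha,
$$

and also $\phi/g_y\le CF$. Since $L+1\ge6k\ge3r$, (1) gives $s^{L+1}\le C\rho^3$. For $x>-1$,

$$
|\log(1+x)-x+x^2/2|\le\frac{|x|^3}{\min(1,1+x)}.
$$

Therefore $\log(g_y/\phi)=P_y-\frac12P_y^2+O(\rho^3F^4)$.

Now sum over the sample. The empirical Gram matrix of the $H_\alpha$ is $I+O_P(n^{-1/2})$, and the empirical mean of $F^4$ is $O_P(1)$. The coefficient vector of $(\sqrt nP_y)_y$ is $w+O(\|w\|^2/\sqrt n)$. This proves (2).

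The weights are bounded below, so Lemma 3 gives $s\to0$, and hence $\rho\to0$, uniformly over maximizers. With high probability, the remainder in (2) is then at most $\|w\|^2/4$. The inequality $\ell\ge0$ yields $\|w\|\le4\|\xi\|$. ∎

### A.3 Proof of Lemma 6

**Part 1.** The bounds are clear for $H_\alpha$. Let $\|m\|=aR$ with $a\le1-\delta/2$. On $\mathcal D$,

$$
\bar E_m\le n^{a-a^2/2+o(1)}\le n^{1/2-\delta^2/8+o(1)}.
$$

Moreover, $\bar E_m^2\phi=\phi(\cdot-2m)$, and $2m$ is at distance at least $\delta R$ from $\mathcal D^c$. This proves both bounds for $\bar E_m$.

If $\|m\|\ge1$, then $\bar\psi_m$ is a combination of $\bar E_m$ and the $H_\alpha$ with bounded coefficients. If $\|m\|\le1$, then $\|\psi_m\|_2\asymp\|m\|^{L+1}$, and Taylor's formula gives $|\bar\psi_m(z)|\le Ce^{2\|z\|}$. The bounds for $\bar\psi_m$ follow in both cases.

**Part 2.** Apply Bernstein's inequality at each point of the net, take a union bound, and approximate $f$ by its net point.

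**Part 3.** Part 2 applied to $q^2$ gives $\sum_iq(Z_{yi})^2=n\|q\|_{\mathcal D}^2+o(1)$. It follows that $\sum_i|q(Z_{yi})|^3=o(1)$. Expand $\log(1+q)$ to second order and use $\int q\phi=0$. ∎

### A.4 Proof of Lemma 7

Besides the inequalities of Dudley, Sudakov and Slepian, we use two results.

*Yurinskii's coupling* (Pollard, 2002, Chapter 10). Let $Y_i$ be independent centered vectors in $\mathbb R^p$, let $x>0$, and put $A=p\,x^{-3}\sum_i\mathbb E\|Y_i\|^3$. On a suitable probability space, there is a centered Gaussian vector $Y$ with the covariance of $\sum_iY_i$ such that

$$
\Pr\Big[\Big\|\sum_iY_i-Y\Big\|>3x\Big]\le CA\big(1+|\log A|/p\big).
$$

*Anti-concentration* (Chernozhukov et al., 2014, Theorem 2.1). Let $X$ be the almost surely finite supremum of a separable centered Gaussian process with unit variances. Then $\Pr[|X-x|\le\lambda]\le4\lambda(\mathbb EX+1)$ for all $x$ and all $\lambda\ge0$.

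**Gaussian approximation.** Let $V_0$ be the ball of radius $(1-\delta)R$ about the origin. For a small constant $c_0$, choose balls $V_1,\dots,V_{k-1}$ of radius $c_0R$ inside $\{\|m\|\le(1-\delta/2)R\}$, such that $V_0,\dots,V_{k-1}$ have mutual distances at least $c_0R$. Let $\mathcal H$ be the union of the $k+1$ blocks

$$
\{H_\alpha:1\le|\alpha|\le L\},\qquad\{\bar\psi_m:m\in V_0\setminus\{0\}\},\qquad\{\bar E_m:m\in V_i\}\quad(1\le i<k).
$$

We have $\langle H_\alpha,\bar E_m\rangle=m^\alpha e^{-\|m\|^2/2}/\sqrt{\alpha!}$. Together with the formulas preceding (4), this shows that inner products between different blocks are $O(n^{-c})$. So are the means of the functions in $\mathcal H$.

Let $W$ be the Gaussian process on $\mathcal H$ obtained by using an independent isonormal process on $L^2(\phi)$ for each block. By Lemma 6(1), the covariances of $\mathbb G_y$ and $W$ differ by $O(n^{-c})$.

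The map $m\mapsto\bar E_m$ is Lipschitz into $L^2(\phi)$, and so is $m\mapsto\bar\psi_m$ for $\|m\|\ge1$. For $\|m\|\le1$, the function $\bar\psi_m$ is Lipschitz in the polar coordinates of $m$, by its Hermite series. Hence $\mathcal H$ has $L^2$ covering numbers at most $(CR/x)^C$ at scale $x\le1$.

Take a net of mesh $(\log n)^{-2}$ in each block. These nets have $(\log n)^{O(1)}$ points in total. Passing from a function to its net point changes $\mathbb G_y$ by $O_P(1/\log n)$ uniformly, by Lemma 6(1) and 6(2). The same holds for $W$ by Dudley's inequality.

Apply Yurinskii's coupling on the net with $x=1/\log n$. Lemma 6(1) gives $\int_{\mathcal D}|f|^3\phi\le n^{1/2-c}$ for $f\in\mathcal H$, so $A\le n^{-c+o(1)}$. The covariance can then be corrected at a cost of $O_P(n^{-c})$, because $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$ for positive semidefinite matrices. We obtain a coupling with

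$$
\sup_{f\in\mathcal H}|\mathbb G_yf-W(f)|=O_P(1/\log n). \tag{14}
$$

Also $\mathbb G_yH_0=o_P(1)$.

**The Gaussian event.** An isonormal process evaluated at $\bar E_m$ gives a stationary field $S(m)$ with covariance $e^{-\|m-m'\|^2/2}$. Let $X=\sup_{V_1}S$, and let $\nu$ be its median. The inequalities of Sudakov and Dudley, together with Gaussian concentration, give $\nu\asymp\mathbb EX\asymp\sqrt{\log R}$. By anti-concentration, there is a constant $\zeta>0$ such that

$$
\Pr[X\le\nu-\zeta/\nu]\ge\tfrac14.
$$

The ball $V_0$ is covered by a bounded number $N_0$ of translates of $V_1$. The covariance of $S$ is nonnegative, so Slepian's inequality gives

$$
\Pr\Big[\sup_{V_0}S\le\nu-\zeta/\nu\Big]\ge4^{-N_0}.
$$

We apply this to the isonormal process of the block indexed by $V_0$. Put $\rho_0=\log\log n$. For $\|m\|\ge\rho_0$, the projection of $\bar E_m$ on the polynomials of degree at most $L$ has norm at most $e^{-\rho_0^2/3}$. This space is finite-dimensional, so $W(\bar\psi_m)=S(m)+o_P(1/\nu)$ uniformly over such $m\in V_0$. For $\|m\|\le\rho_0$, Dudley's inequality gives $\sup W(\bar\psi_m)=O_P(\sqrt{\log\rho_0})=o_P(\nu)$. Hence

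$$
\sup_{m\in V_0\setminus\{0\}}W(\bar\psi_m)\le\nu-\zeta/\nu+o(1/\nu)
$$

with probability at least $4^{-N_0}-o(1)$.

Independently of this event, each of the blocks indexed by $V_1,\dots,V_{k-1}$ has maximum at least $\nu$ with probability at least $\frac12$. The sum $\sum_{1\le|\alpha|\le L}W(H_\alpha)^2$ is an independent chi-square variable with a fixed number of degrees of freedom, so it is at most $\zeta$ with a fixed positive probability. The intersection of these events has probability bounded away from zero, and (14) transfers it to $\mathbb G_y$. ∎

### A.5 Proof of Lemma 8

Let $P$ and $Q$ be the true and fitted joint laws of an observation and its label, both with equal class probabilities. By the triangle inequality in $L^2$, every event $\mathcal A$ satisfies

$$
\big|\sqrt{P(\mathcal A)}-\sqrt{Q(\mathcal A)}\big|\le\operatorname{Hel}(P,Q)\le\max_y\operatorname{Hel}(g_y,\phi).
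$$

Apply this to the error event of MDA and to the error event of the true Bayes rule. The first has no larger $Q$-probability than the second, because MDA is the Bayes rule under $Q$. ∎

### A.6 Proof of Lemma 9

We have

$$
f_y(x)=\phi_\Sigma(x-y\mu)\sum_j\pi_{yj}\exp\Big(m_{yj}^\top\Sigma^{-1}(x-y\mu)-\tfrac12m_{yj}^\top\Sigma^{-1}m_{yj}\Big).
$$

Each exponent equals $-y\,m_{yj}^\top\mu+O\big(s(\|x\|+\Delta\|B\|+s)\big)$. Therefore, uniformly in $x$,

$$
\log\frac{f_+}{f_-}(x)=2\mu^\top x+b+o(1)(1+\|x\|).
$$

Rotate so that $\mu=\Delta e_1$, and write $x=(x_1,x_\perp)$. For some $\zeta\to0$, the set $\{f_+\le f_-\}$ lies between the two sets

$$
\big\{x:\ \Delta x_1\le-b/2\pm\zeta(1+\|x_\perp\|)\big\}.
$$

The ratio $\Phi(-\Delta+a/\Delta)/\Phi(-\Delta)$ tends to $e^a$, locally uniformly in $a$. For $\Delta\ge1$ it is at most $e^{2|a|}$, by the log-concavity of $\Phi$ and the Mills ratio bound.

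Condition on $x_\perp$ and apply dominated convergence. The error in class $+1$ is $(e^{-b/2}+o(1))\Phi(-\Delta)$. Likewise, the error in class $-1$ is $(e^{b/2}+o(1))\Phi(-\Delta)$. Averaging the two proves the lemma. ∎
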